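# Sampling Non-Degenerate Directed Hypergraphs: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The configuration model for non-degenerate directed hypergraphs fixes all in-/out-degrees and head-/tail-dimensions, and forbids a node from lying on both sides of a hyperedge. Abuissa, Riondato, and Upfal sample it with a swap Markov chain, which they prove irreducible under two inequalities on these sequences. They leave open its mixing time, and the case of annotated hypergraphs with an arbitrary number of roles. We show that the ratio between the two sides of their first inequality, which we call the *load*, has a sharp computational threshold at 1. Suppose that no node or hyperedge holds more than a small constant fraction of the incidences of a role. If every role has load at most $1-\delta$, then the swap chain is irreducible and its relaxation time is linear in the number of incidences, uniformly in the number of roles. At load $1+\delta$, no polynomial-time algorithm can sample the model, even approximately and given an observed hypergraph, unless NP = RP. For load $\rho<1/2$ we need no further assumption, and bound the relaxation time by $M/(2-4\rho)$, where $M$ is the number of incidences.

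**Keywords:** Configuration Model · Hypothesis Testing · Markov Chain Monte Carlo · Spectral Gap · Computational Phase Transition

## 1 Introduction

In many group interactions each participant has exactly one role. A legislator either sponsors or cosponsors a bill, and a person is on either the infecting or the infected side of a contact. Such data form a *non-degenerate directed hypergraph* (dihypergraph) or, with more roles, an *annotated hypergraph* [6]. To test whether a feature of the data is explained by the degrees and hyperedge dimensions, one compares the data with uniformly random hypergraphs that have the same sequences. The test is only as reliable as the sampler behind it.

Abuissa et al. [1] showed that allowing degeneracy in the null model can change the outcome of such tests. They gave a swap-based sampler, DiNgHy, for the non-degenerate model. Its chain is not always irreducible, and they found sufficient conditions on the sequences for it to be so. This leaves three questions. How long must the chain run? What happens with many roles? When the conditions fail, could a better algorithm succeed?

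**Contributions** We answer these questions in terms of the *load* $\rho$, defined in Sect. 3.1. Informally, $\rho$ bounds the fraction of the incidences of a role with which a given incidence cannot be swapped. It is computed by sorting the sequences. Let $M$ be the total number of incidences, and let $\mu$ be the largest fraction of the incidences of a role that one node or hyperedge holds.

- If $\rho\le 1-\delta$ and $\mu$ is below a constant depending only on $\delta$, the swap chain is irreducible and has relaxation time $O_\delta(M)$, for any number of roles (Thm. 1). This order is optimal, and it gives mixing time $O_\delta(M^2\log M)$. The result covers dense instances, including regular ones with any fraction below one half of all possible incidences.
- If $\rho<1/2$, the chain is irreducible and has relaxation time at most $M/(2-4\rho)$, with no condition on $\mu$ (Thm. 2).
- For $\rho\le 1+\delta$, approximate sampling is NP-hard, already for dihypergraphs, for arbitrarily small $\mu$, and with an observed dihypergraph in the input (Thm. 3). So the constant 1 in Thm. 1 cannot be improved by any algorithm, unless NP = RP.

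All results concern the uniform distribution on edge-ordered hypergraphs. The proofs of two technical lemmas are in the appendices.

## 2 Related Work

Chodrow and Mellor [6] introduce annotated hypergraphs and their swap chain. Abuissa et al. [1] point out that this chain may be reducible. They give conditions on the sequences for two roles, and conditions on the whole state space for three. Aksen et al. [2] prove connectivity, under larger moves, when one side is regular. None of these works bounds the mixing time. In the model of Preti et al. [20] degeneracy is allowed, so the roles are independent.

Kryven et al. [17] give asymptotically uniform sequential samplers for edge-colored bipartite graphs and dihypergraphs. For a bounded number of roles of comparable size, these allow degrees and dimensions up to $O(M^{1/4}/\log M)$. To our knowledge, this is the strongest earlier guarantee for general sequences with several roles. In that range $\rho\to0$.

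With one role, the model consists of bipartite graphs with given degrees. Fu et al. [10] prove polynomial mixing for all such sequences, as conjectured by Kannan et al. [15]. Theorem 3 rules out an analogue for two roles, for any chain with efficiently computable steps. Linear relaxation time was proved by Tikhomirov and Youssef [22] for sparse regular bipartite graphs, and by Robertson [21] for graphs with maximum degree $\Delta$ and at least $C\Delta^8$ edges. Landry et al. [18] arrive empirically at a linear spacing between samples for undirected hypergraphs.

Dürr et al. [9] prove that it is NP-hard to decide whether two bipartite degree sequences have edge-disjoint realizations. This does not by itself make the null model hard to sample, because the observed data always provide a realization. Our reduction uses extremal margins to force entries, as theirs does. It starts from the problem of finding a second completion of a Latin square [7].

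Our upper bounds use the Bochner method of Boudou et al. [3]. The reduction to triples in Sect. 4.1 follows Caputo [4], as does [10], and the averaging over subsystems in Sect. 4.2 is in the spirit of Knabe [16]. We exploit the fact that conflicts between moves are arranged in cliques. Related spectral properties of conflict graphs are used by Chen et al. [5] for the hard-core model, and Haqi [11] applies the Bochner method to colorings of line graphs. Lemma 2 concerns perfect matchings in dense bipartite graphs, whose switch graphs are studied by Kang and Legrand-Duchesne [14]. Its proof passes through near-perfect matchings, following Jerrum and Sinclair [13]. Section 4.3 combines path comparison [8] with the idea from [1] of moving an obstructing incidence away and later restoring it.

## 3 Preliminaries

### 3.1 Annotated Hypergraphs and the Null Model

Let $N$ be a set of nodes and $E$ a set of labeled hyperedges. A pair $(v,e)\in N\times E$ is a *cell*. A non-degenerate $k$-role hypergraph is a map $X:N\times E\to\{0,1,\dots,k\}$. The cell is *empty* if $X(v,e)=0$. Otherwise it is an *incidence* of role $X(v,e)$, and we say that $e$ contains $v$. Dihypergraphs are the case $k=2$.

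For $x\in N\cup E$, let $d_r(x)$ be the number of incidences of role $r$ at $x$. Put
$$M_r=\sum_{v\in N} d_r(v),\qquad M=\sum_r M_r,\qquad \Delta=\max_{v\in N}\sum_r d_r(v),\qquad D=\max_{e\in E}\sum_r d_r(e).$$
We assume that $M_r>0$ for all $r$. Given an observed hypergraph $\mathring X$, the *null model* is the uniform distribution on the set $\mathcal D$ of hypergraphs with the same values $d_r(x)$.

Let $A_r(j)$ be the sum of the $j$ largest values of $d_r$ on $E$, and $B_r(j)$ the sum of the $j$ largest on $N$. If there are fewer than $j$ values, we sum them all.

**Definition 1.** *The* load *and the* maximum share *are*
$$\rho=\max_r\frac{2+A_r(\Delta)+B_r(D)}{M_r},\qquad \mu=\max_{r}\max_{x\in N\cup E}\frac{d_r(x)}{M_r}.$$

Note that $1/M_r\le\mu$. With $J_r=A_r(\Delta-1)+B_r(D-1)$, the condition of [1, Corol. 2] reads $1+J_{\rm head}<M_{\rm head}$ and $1+2J_{\rm tail}<M_{\rm tail}$. The ratio $(1+J_r)/M_r$ differs from the $r$-th ratio in Def. 1 by at most $3\mu$.

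The *swap chain* $P$ on $\mathcal D$ picks an incidence $(u,e)$ uniformly at random, and then an incidence $(v,e')$ uniformly among those of the same role $r$. If $(u,e')$ and $(v,e)$ are both empty, it moves the two incidences to these cells. Otherwise it stays put. Each available swap of role $r$ has probability $2/(MM_r)$, so $P$ is symmetric.

The *relaxation time* is $t_{\rm rel}=1/(1-\lambda_2(P))$. The lazy chain $(I+P)/2$ is within total variation distance $\varepsilon$ of uniform after $2t_{\rm rel}\ln(|\mathcal D|/\varepsilon)$ steps [19, Ch. 12], and $|\mathcal D|\le M^M$.

### 3.2 Slots and Moves

Give each hyperedge $e$ exactly $d_r(e)$ *slots* of role $r$, and write $e(a)$ for the hyperedge of slot $a$. An *assignment* $\sigma$ maps slots to nodes so that $d_r(v)$ slots of role $r$ hold $v$. Slot $a$ *occupies* the cell $(\sigma(a),e(a))$. An assignment is *valid* if no cell is occupied twice. Let $\Omega$ be the set of valid assignments.

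Every hypergraph in $\mathcal D$ comes from the same number of valid assignments. We identify functions on $\mathcal D$ with the functions on $\Omega$ that are invariant under permuting slots of the same hyperedge and role.

A set of slots is *generic* in $\sigma$ if its slots hold distinct nodes and lie in distinct hyperedges.

**Definition 2.** *A* move *at $\sigma\in\Omega$ is a cyclically ordered generic set $m=(a_1,\dots,a_t)$ of $t\ge2$ slots of one role $r$, such that the* targets *$(\sigma(a_i),e(a_{i+1}))$ are all empty, where $a_{t+1}=a_1$. Passing the node of each $a_i$ to $a_{i+1}$ gives $\sigma^m\in\Omega$. The* weight *of $m$ is $w_m=M_r^{1-t}$.*

Swaps are the moves with $t=2$. Each move has a reversal, with the same slots and weight.

### 3.3 Spectral Gaps

Fix a family of moves that is specified by a condition on their sets of slots. For $f:\Omega\to\mathbb R$ write $g_m=g_m(\sigma)=f(\sigma^m)-f(\sigma)$, and put
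$$Lf(\sigma)=\sum_m w_mg_m,\qquad \mathcal E(f)=\frac12\sum_\sigma\sum_m w_mg_m^2,\qquad \|Lf\|^2=\sum_\sigma\sum_{m,m'}w_mw_{m'}g_mg_{m'}.$$
Sums over pairs of moves are over ordered pairs. The operator $-L$ is symmetric and positive semidefinite, with quadratic form $\mathcal E$. Diagonalizing it gives the following criterion, which holds for any symmetric rates on a finite set.

**Fact 1.** *All nonzero eigenvalues of $-L$ are at least $\gamma$ if and only if $\|Lf\|^2\ge\gamma\,\mathcal E(f)$ for all $f$.*

For moves $m,m'$ at $\sigma$, let $s(m,m')$ be the number of common slots and $\tau(m,m')$ the number of common targets. The moves are *independent* if $s=\tau=0$. In that case they can be performed in either order, and so span a square in $\Omega$. The two moves at each other corner of the square are also independent, because the targets of a reversal are cells occupied in $\sigma$.

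Let $g_{m,m'}=g_m(\sigma^{m'})-g_m(\sigma)$. The product of the two increments at a corner, summed over the four corners, equals $g_{m,m'}^2$. Hence
$$\mathcal K:=\sum_\sigma\sum_{m,m'\text{ indep.}}w_mw_{m'}g_mg_{m'}=\frac14\sum_\sigma\sum_{m,m'\text{ indep.}}w_mw_{m'}g_{m,m'}^2\ \ge0. \tag{1}$$

Moves of different roles interact only by competing for a target. This interaction has a favorable sign: for every $\sigma$,
$$\sum_{m,m'}\tau(m,m')\,w_mw_{m'}g_mg_{m'}=\sum_{\text{cells }c}\Big(\sum_{m\text{ with target }c}w_mg_m\Big)^2\ \ge0. \tag{2}$$

Finally, let $c_\sigma(m,m')$ be symmetric coefficients with $\sum_{m'}|c_\sigma(m,m')|w_{m'}\le\zeta$ for all $\sigma$ and $m$. Since $2|g_mg_{m'}|\le g_m^2+g_{m'}^2$,
$$\Big|\sum_\sigma\sum_{m,m'}c_\sigma(m,m')w_mw_{m'}g_mg_{m'}\Big|\le2\zeta\,\mathcal E(f). \tag{3}$$

Constants hidden in $O(\cdot)$ are absolute unless a subscript says otherwise.

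## 4 Sampling Below the Threshold

**Theorem 1.** *For every $\delta\in(0,1)$ there are $\mu_0,C>0$ with the following property. For any number of roles, if $\rho\le1-\delta$ and $\mu\le\mu_0$, then the swap chain is irreducible and $t_{\rm rel}\le CM$.*

**Theorem 2.** *For any number of roles, if $\rho<1/2$, then the swap chain is irreducible and*
$$t_{\rm rel}\le\frac{M}{2(1-2\rho)}.$$

The idea behind both proofs is that Eqs. (1) and (2) account for all interaction between roles. What remains of $\|Lf\|^2$ comes mainly from pairs of moves that share a slot. These pairs can be studied inside a bounded set of slots of one role, with everything else frozen. For Thm. 2, sets of three slots suffice. For Thm. 1 we use large random sets and longer moves, which we then simulate by swaps.

Fact 1 says nothing about irreducibility, so we also need the following lemma, proved in App. A.

**Lemma 1.** *If $4+A_r(\Delta+1)+B_r(D+1)<M_r$ for every role $r$, then the swap chain is irreducible.*

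The left-hand side is at most $2\rho M_r$, and also at most $(\rho+4\mu)M_r$. So the lemma applies in Thm. 2, and in Thm. 1 once $\mu_0<\delta/4$.

### 4.1 An explicit bound for load below one half

*Proof (of Thm. 2).* Take the family of all swaps. On functions on $\mathcal D$ we have $P=I+(2/M)L$. By Lemma 1 and Fact 1, it suffices to show that $\|Lf\|^2\ge(1-2\rho)\mathcal E(f)$.

The two targets of a swap determine the two cells it vacates, and hence the swap. So $\tau(m,m)=2$, while $\tau(m,m')\le1$ for $m\ne m'$. Distinct swaps $\{a,b\}$ and $\{a,c\}$ have $\tau=0$ exactly when $\{a,b,c\}$ is generic. Let $T$ be the contribution to $\|Lf\|^2$ of these last pairs. Equations (1) and (2) count every other pair of distinct swaps once, and each diagonal pair twice. Therefore
$$\|Lf\|^2\ge T-\sum_\sigma\sum_m w_m^2g_m^2. \tag{4}$$

Fix three slots $Z$ of one role, and a class of valid assignments that agree outside $Z$ and in which $Z$ is generic. The class is a set of permutations of three nodes. The swaps inside $Z$ form a complete bipartite graph between its even and odd members.

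If this graph has an edge, let $\lambda$ be its least nonzero Laplacian eigenvalue. Then $\lambda=3$ for $K_{3,3}$, $\lambda=2$ for $K_{2,2}$ and $K_{1,1}$, and $\lambda\ge1$ always. Applying Fact 1 to this graph and removing the diagonal terms gives
$$\sum_\sigma\sum_{m\ne m'}g_mg_{m'}\ge\frac{\lambda-2}{2}\sum_\sigma\sum_m g_m^2,$$
where $\sigma$ ranges over the class and $m,m'$ over the swaps inside $Z$.

Now fix $\sigma$ and a swap $m=\{a,b\}$ of role $r$. Let $\mathcal A$ be the set of slots of role $r$ whose hyperedge contains $\sigma(a)$ or $\sigma(b)$. Let $\mathcal B$ be the set of those whose node is in $e(a)$ or $e(b)$. Then $|\mathcal A|+|\mathcal B|\le2\rho M_r$, and $a,b\in\mathcal A\cap\mathcal B$. Consider $Z=\{a,b,c\}$ for a third slot $c$.

- If $c\notin\mathcal A\cup\mathcal B$, then $Z$ is generic and all six permutations are valid, so $\lambda-2=1$.
- If $c$ is in exactly one of $\mathcal A,\mathcal B$ and $Z$ is generic, then slots outside $Z$ block one cell of the $3\times3$ grid, or two cells in the same line. The graph is $K_{2,2}$ or $K_{1,1}$, so $\lambda-2=0$.
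- If $c\in\mathcal A\cap\mathcal B$ and $Z$ is generic, then $\lambda-2\ge-1$.

The sum of $\lambda-2$ over the generic triples containing $m$ is thus at least
$$M_r-|\mathcal A\cup\mathcal B|-(|\mathcal A\cap\mathcal B|-2)\ge(1-2\rho)M_r+2.$$
Since $w_m=1/M_r$, we get $T\ge(1-2\rho)\mathcal E(f)+\sum_\sigma\sum_m w_m^2g_m^2$. Substituting in Eq. (4) completes the proof. □

### 4.2 A chain of short cycles

From here to the end of Sect. 4.3, assume that $\rho\le1-\delta$ and that $\mu$ is sufficiently small in terms of $\delta$.

We need a Poincaré inequality for permutations with restricted positions, proved in App. B. What matters is that its constant does not depend on $n$.

**Lemma 2.** *For each $\theta\in(0,1]$ there is $\gamma>0$ with the following property. Let $S$ be a set of $n\ge6/\theta$ slots, let $S^\circ\subseteq S$, and let $V$ be a set of $n$ nodes, each allowed at some of the slots. Suppose that for all $a\in S$ and $x\in V$,*
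$$|\{y\in V: y\text{ is allowed at }a\}|+|\{b\in S^\circ: x\text{ is allowed at }b\}|\ge(1+\theta)n. \tag{5}$$
*Let $\Pi$ be the set of allowed bijections $S\to V$. Then every $f:\Pi\to\mathbb R$, with mean $\bar f$, satisfies*
$$\gamma\sum_{\sigma\in\Pi}(f(\sigma)-\bar f)^2\le\frac12\sum_{\sigma\in\Pi}\sum_m n^{1-|m|}\big(f(\sigma^m)-f(\sigma)\big)^2.$$
*Here $m$ ranges over the cycles of 2 to 7 slots, at most one of them outside $S^\circ$, with $\sigma^m\in\Pi$.*

Call a slot $a$ of role $r$ *heavy* if $d_r(e(a))>4M_r/(\delta\Delta)$, and *light* otherwise. The *cycle chain* uses the moves that have at most seven slots, at most one of them heavy. In this subsection $L$, $\mathcal E$, and $\mathcal K$ refer to this family. Let $\gamma$ be the constant of Lemma 2 for $\theta=\delta/4$.

**Lemma 3.** *The cycle chain satisfies $\|Lf\|^2\ge(\gamma/2)\mathcal E(f)$ for all $f$. Moreover, the two ends of any swap are connected by moves of the cycle chain.*

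*Proof.* We repeatedly use the following count, which follows from the choice of weights.

(∗) *The moves containing $i\ge1$ given slots of role $r$ have total weight $O(M_r^{1-i})$.*

We will choose a small $\xi>0$, then a large $n$, and then require $\mu$ to be small, all in terms of $\delta$.

*Step 1: most sets of $n$ slots satisfy Lemma 2.* Fix a role $r$, and let $S$ be a uniformly random set of $n$ slots of that role. Given $\sigma\in\Omega$, take $V=\sigma(S)$, and let $S^\circ$ be the set of light slots in $S$. Allow $y$ at $a$ unless a slot outside $S$ occupies $(y,e(a))$. Call $(\sigma,S)$ *good* if $S$ is generic and Eq. (5) holds with $\theta=\delta/4$.

For a good pair, the class of valid assignments that agree with $\sigma$ outside $S$ is the set $\Pi$ of Lemma 2. All its members form good pairs with $S$. The cycles of Lemma 2 are exactly the moves of the cycle chain inside $S$.

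For a set $U$ of slots of role $r$, define
$$\kappa_\sigma(U)=(M_r/n)^{|U|}\Pr\big[U\subseteq S\text{ and }(\sigma,S)\text{ is good}\big].$$
Always $\kappa_\sigma(U)\le1$, and $\kappa_\sigma(U)=0$ if $U$ is not generic. We claim that
$$\kappa_\sigma(U)\ge1-\xi\quad\text{if $U$ is generic and }|U|\le13. \tag{6}$$

We have $(M_r/n)^{|U|}\Pr[U\subseteq S]\ge(1-13/n)^{13}$. Condition on $U\subseteq S$, and list the slots of $U$ followed by the other slots of $S$ in random order. The probability that $S$ is not generic is $O(\mu n^2)$.

For any slot $a$, at most $B_r(D)$ slots of role $r$ hold a node of $e(a)$. Also, at most $A_r(\Delta)+\delta M_r/4$ slots of role $r$ are heavy or lie in a hyperedge containing $\sigma(a)$. Indeed, these slots lie in at most $\Delta+\delta\Delta/4$ hyperedges, and every value $d_r(e)$ after the $\Delta$ largest is at most $M_r/\Delta$.

Condition also on the slot $a$ at a given position of the list. At least $n-14$ slots remain, and they form a uniform sample without replacement. By Hoeffding's inequality [12], the fraction of $S$ in each of these two sets exceeds that set's fraction of all slots of role $r$ by at most $\delta/4$, except with probability $e^{-\Omega(\delta^2n)}$. If this holds at all $n$ positions, the left-hand side of Eq. (5) is at least
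$$2n-(\rho+3\delta/4)n\ge(1+\delta/4)n.$$
A union bound proves Eq. (6) for large $n$ and small $\mu$.

In particular, the two slots of any swap at $\sigma$ lie in some $S$ with $(\sigma,S)$ good. Lemma 2 implies that the corresponding class is connected by moves of the cycle chain. This proves the second assertion.

*Step 2: averaging.* On each good class, Lemma 2 and Fact 1 give $\|L_Sf\|^2\ge\gamma\mathcal E_S(f)$, where $L_S$ uses the moves inside $S$ with weights $n^{1-|m|}$. Moves with disjoint slots inside a generic set are independent, so their contribution can be written as a sum of squares, as in Eq. (1).

Sum over the good classes, multiply by $M_r/n$, and take the expectation over $S$. Writing $s=s(m,m')$ and $\kappa=\kappa_\sigma(m\cup m')$, we obtain
$$\frac\gamma2\sum_{\sigma,m}\kappa_\sigma(m)w_mg_m^2\le\frac{n}{4M_r}\sum_\sigma\sum_{\text{indep.}}\kappa\,w_mw_{m'}g_{m,m'}^2+\sum_\sigma\sum_{s\ge1}\Big(\frac{M_r}n\Big)^{s-1}\kappa\,w_mw_{m'}g_mg_{m'},$$
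where all moves have role $r$. Sum this inequality over the roles, and estimate its parts as follows.

- The left-hand side is at least $\gamma(1-\xi)\mathcal E(f)$, by Eq. (6).
- The first term on the right is at most $\mathcal K$.
- The terms with $s\ge2$ contribute $O(1/n)\mathcal E(f)$, by (∗) and Eq. (3).
- Replacing $\kappa$ by 1 in the terms with $s=1$ costs $O(\xi+\mu)\mathcal E(f)$, again by (∗) and Eq. (3). When $m\cup m'$ is generic we use Eq. (6). Otherwise $m'$ contains a slot of $m$, and also one of the at most $14\mu M_r$ other slots that share a node or hyperedge with a slot of $m$. Such $m'$ have total weight $O(\mu)$.

Hence
$$\mathcal K+\sum_\sigma\sum_{s(m,m')=1}w_mw_{m'}g_mg_{m'}\ge\big(\gamma(1-\xi)-O(\xi+\mu+1/n)\big)\mathcal E(f). \tag{7}$$

*Step 3: the remaining pairs.* For any two moves at $\sigma$, write
$$1=\mathbf 1[m,m'\text{ independent}]+\mathbf 1[s=1]+\tau+c_\sigma(m,m').$$
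The remainder $c_\sigma$ is symmetric, is at most 7 in absolute value, and vanishes unless $s+\tau\ge2$. Fix $m$, of role $r$. We bound the total weight of the moves $m'$ with $s+\tau\ge2$.

- *Two common slots.* The weight is $O(1/M_r)=O(\mu)$ by (∗).
- *A common slot $a$ and a common target $(v,e)$.* Then $m'$ contains a slot holding $v$ and a different slot in $e$. One of these is not $a$, and there are at most $2\mu M_r$ candidates for it. The weight is $O(\mu)$.
- *Two common targets $(v,e)$ and $(v',e')$.* Here $v\ne v'$ and $e\neq e'$, and $m'$ may have any role $r'$. One of its slots in $e$ and $e'$ is light, say the one in $e$. If $m'$ is a swap, it is determined by its targets and has weight at most $\mu$. Otherwise $m'$ contains a slot holding $v$, a light slot in $e$, and a third slot that holds $v'$ or lies in $e'$. By (∗), these moves have total weight at most
$$\sum_{r'}d_{r'}(v)\cdot\frac{4M_{r'}}{\delta\Delta}\cdot2\mu M_{r'}\cdot O(M_{r'}^{-2})=O(\mu/\delta).$$

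By Eq. (3), the remainder contributes $O(\mu/\delta)\mathcal E(f)$ in absolute value. The term $\tau$ contributes a nonnegative amount by Eq. (2). Together with Eq. (7), this gives
$$\|Lf\|^2\ge\big(\gamma(1-\xi)-O(\xi+1/n+\mu/\delta)\big)\mathcal E(f).$$
Since $\gamma$ depends only on $\delta$, the parameters can be chosen so that the coefficient is at least $\gamma/2$. □

### 4.3 From cycles to swaps

Write $\mathcal E_{\rm cyc}$ and $\mathcal E_{\rm swap}$ for the forms of the cycle chain and of the family of all swaps.

**Lemma 4.** *For all $f:\Omega\to\mathbb R$, $\mathcal E_{\rm cyc}(f)\le O(\delta^{-8})\,\mathcal E_{\rm swap}(f)$.*

*Proof.* Define
$$p(v,e)=\sum_r\frac{d_r(v)d_r(e)}{M_r}.$$
For each node $v$ we have $\sum_ep(v,e)\le\Delta$, so at most $\Delta/7$ hyperedges have $p(v,e)>7$.

Let $m=(a_1,\dots,a_t)$ be a move of the cycle chain at $\sigma$, of role $r$, and put $x_i=\sigma(a_i)$. We build a random route of swaps from $\sigma$ to $\sigma^m$.

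Choose a *pivot* $j$ uniformly among the slots of role $r$ such that

- $m\cup\{j\}$ is generic;
- $\sigma(j)$ is not in $e(a_1)$; and
- $p(x_i,e(j))\le7$ for all $i$.

There are at least $M_r-14\mu M_r-B_r(D)-A_r(\Delta)\ge\delta M_r/2$ choices.

Let $I$ be the set of indices $i$ for which $(x_i,e(j))$ is occupied, say by the slot $o_i$ of role $r_i$. For each $i\in I$ in turn, choose $c_i$ uniformly among the slots of role $r_i$ such that $\{o_i,c_i\}$ is a swap at $\sigma$, and the slots of $m$, the pivot, and the $c$'s chosen so far form a generic set. There are at least $(1-\rho-28\mu)M_{r_i}\ge\delta M_{r_i}/2$ choices.

The route has three phases.

1. Swap $\{o_i,c_i\}$ for each $i\in I$.
2. Swap $\{j,a_1\},\{j,a_2\},\dots,\{j,a_t\}$, and then $\{j,a_1\}$ again.
3. Swap $\{o_i,c_i\}$ again for each $i\in I$.

The targets in phase 1 are empty and distinct, and after this phase all cells $(x_i,e(j))$ are empty. The targets in phase 2 are these cells, the targets of $m$, the cell $(\sigma(j),e(a_1))$, and the original cell of $j$, which its first swap vacates. By genericity, phase 1 fills none of them. Phase 2 performs $m$, restores $j$, and leaves the cells $(x_i,e(j))$ empty. So phase 3 is possible, and it ends at $\sigma^m$.

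A route has at most 22 swaps. Its probability times $w_m$ is at most $(2/\delta)^8$ times
$$M_r^{-t}\prod_{i\in I}M_{r_i}^{-1}. \tag{8}$$
By the Cauchy–Schwarz inequality, it suffices to show the following: for each $\sigma'\in\Omega$ and each swap of role $r'$ at $\sigma'$, the sum of (8) over the routes using this swap is $O(1/M_{r'})$.

Fix $t$, $I$, and the position of the swap in the route, in $O(1)$ ways. The route is then determined by $\sigma'$ and the slots $j,a_i,o_i,c_i$. The nodes $x_i$ are determined by $\sigma'$ and $j,a_1,\dots,a_t$.

Given $j,a_1,\dots,a_t$, the sum of $1/M_{r_i}$ over the possible pairs $(o_i,c_i)$ is at most 7 for each $i\in I$. Indeed, if this pair is in its original position in $\sigma'$, then $o_i$ is the unique slot occupying $(x_i,e(j))$, and the sum is at most 1. Otherwise $o_i$ lies in $e(j)$ and $c_i$ holds $x_i$, so the sum is at most $p(x_i,e(j))\le7$.

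If the given swap is in phase 2, then $r=r'$ and the swap fixes two of the $t+1$ slots $j,a_1,\dots,a_t$. The total is $O(M_r^{t-1}M_r^{-t})=O(1/M_{r'})$.

If the given swap is $\{o_i,c_i\}$, it supplies the factor $1/M_{r'}$. Up to two choices, it also fixes $e=e(j)$ and $v=x_i$, which satisfy $p(v,e)\le7$. The pivot lies in $e$, and a prescribed one of $a_1,\dots,a_t$ holds $v$. So the sum of $M_r^{-t}$ over $r,j,a_1,\dots,a_t$ is at most
$$\sum_r d_r(e)\,d_r(v)\,M_r^{t-1}M_r^{-t}=p(v,e)\le7.$$
The other pairs contribute a factor $O(1)$, as required. □

*Proof (of Thm. 1).* Irreducibility follows from Lemma 1. Whether a slot is heavy depends only on its hyperedge and role, so the generator of the cycle chain preserves the space of functions on $\mathcal D$. By Lemma 1 and the second assertion of Lemma 3, its kernel on this space consists of the constants. Fact 1 and Lemmas 3 and 4 give, for every function $f$ on $\mathcal D$,
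$$\frac\gamma2\sum_{\sigma\in\Omega}(f(\sigma)-\bar f)^2\le\mathcal E_{\rm cyc}(f)\le O(\delta^{-8})\,\mathcal E_{\rm swap}(f).$$
As $P=I+(2/M)L_{\rm swap}$, we conclude that $t_{\rm rel}=O_\delta(M)$. □

### 4.4 Consequences and examples

**Optimality** Suppose that some cell has a given role with probability in $(0,1/2]$. An incidence is moved with probability at most $2/M$ per step, so the indicator of this event shows that $t_{\rm rel}\ge M/4$. For $k=\Delta=D=1$, the chain is the random transposition shuffle, whose relaxation time is $M/2$. So the constant in Thm. 2 is best possible as $\rho\to0$.

**The DiNgHy chain** Algorithm 1 of [1] performs the same swaps with different probabilities. It picks a uniform pair of hyperedges, a role $r$ with some probability $b_r$, and then one eligible node of that role uniformly from each hyperedge. Let $\Lambda$ be the maximum, over the two roles, of the ratio between the largest and the mean dimension. Each swap of role $r$ then has probability at least $2b_r/(\Lambda M_r)^2$. Comparing Dirichlet forms gives the following.

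**Corollary 1.** *The bounds of Thms. 1 and 2 hold for DiNgHy after multiplication by $\Lambda^2\max_r M_r/(b_rM)$. For $b_r=M_r/M$ this factor is $\Lambda^2$.*

**Heavy tails** Let $k$ be fixed, and let $|N|$, $|E|$, and all $M_r$ tend to infinity at the same rate. Suppose that the degrees and dimensions are uniformly integrable, as they are for power laws with finite mean. Any $o(M)$ of them then sum to $o(M)$. Hence $\Delta,D=o(M)$ and $\rho\to0$, and Thm. 2 gives $t_{\rm rel}\le(1/2+o(1))M$.

**Dense instances** Suppose that each $d_r$ is constant on $N$ and constant on $E$, and that a fraction $\beta$ of all cells are incidences. Then $\mu=1/\min(|N|,|E|)$ and $\rho\le2\beta+2\mu$. Theorem 1 applies to large instances for every fixed $\beta<1/2$, however many roles there are.

## 5 Hardness Above the Threshold

**Theorem 3.** *Fix $k\ge2$ and $\delta,\mu_0>0$. Suppose that a randomized polynomial-time algorithm, given any $k$-role hypergraph $\mathring X$ with $\rho\le1+\delta$ and $\mu\le\mu_0$, returns a sample within total variation distance $0.99$ of the null model. Then NP = RP.*

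*This remains true if every hyperedge must contain every role. For any fixed $\alpha,\beta>0$ with $\alpha+\beta>1$, one may also require $A_r(\Delta)\le\alpha M_r$ and $B_r(D)\le\beta M_r$ for all $r$.*

Thus the threshold is at 1 however the load is divided between its two terms. The proof first builds a *core* whose null model encodes the completions of a partial Latin square. It then adds nodes and hyperedges that bring the load close to 1 and leave the distribution of the core unchanged. Both steps use the same forcing principle.

**Fact 2.** *Give symbol $r\in\{0,\dots,k\}$ in cell $(v,e)$ a score of the form $\phi_r(v)+\phi_r(e)$. If $\mathring X$ has a symbol of maximum score in every cell, then so does every $X\in\mathcal D$.*

Indeed, the total score depends only on how often each symbol occurs at each node and hyperedge, so it is constant on $\mathcal D$.

Index the coordinates of $[q]^3$ by $0,1,2$. A *line in direction $t$* is obtained by fixing the two coordinates other than $t$.

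**Lemma 5.** *Given $Q_0\subseteq R\subseteq[q]^3$, one can construct in time polynomial in $q$ a hypergraph with symbols $0,1,2$ whose null model is in bijection with the sets $Q\subseteq R$ satisfying $|Q\cap e|=|Q_0\cap e|$ for every line $e$.*

*Proof.* The nodes are the points of $R$, and the hyperedges are the $3q^2$ lines. For a point $x$ put $\phi_r(x)=q^rx_r$. For the line $e$ in direction $t$ with fixed coordinates $y_r$, $r\ne t$, put $\phi_r(e)=-q^ry_r$ and $\phi_t(e)=-2q^3$.

In the cell $(x,e)$, symbol $t$ never has maximum score. The other two symbols have scores $q^r(x_r-y_r)$. Since $|x_r-y_r|<q$, these two scores are equal exactly when both vanish, that is, when the point $x$ lies on the line $e$.

For $Q\subseteq R$ define $X_Q$ as follows. If $x$ is not on $e$, use the unique symbol of maximum score. If $e$ is the line through $x$ in direction $t$, use $t+1 \bmod 3$ when $x\in Q$, and $t-1\bmod 3$ otherwise. The node degrees of $X_Q$ do not depend on $Q$. The dimensions of a line $e$ determine, and are determined by, $|Q\cap e|$.

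Let $X$ be in the null model of $X_{Q_0}$. By Fact 2, it agrees with $X_{Q_0}$ on all cells $(x,e)$ with $x$ not on $e$. The three remaining cells of a node must therefore carry $0,1,2$ once each, and the cell in direction $t$ cannot carry $t$. The only two such arrangements are the ones above. So $X=X_Q$ for a unique $Q$, and the lemma follows. □

*Proof (of Thm. 3).* Colbourn et al. [7] proved that the following problem is NP-complete: given a partial Latin square and one completion of it, decide whether it has another completion.

For such an instance of order $n$, let $R$ consist of the triples (row, column, symbol) whose square is either unfilled or filled with that symbol. The completions are the subsets of $R$ that meet every line once. Place ten copies of $R$, and of the given completion, in the diagonal blocks of $[10n]^3$. Each line meets at most one block.

Lemma 5 now gives a core, with nodes $U_0$ and hyperedges $F_0$. Its null model has one element if the completion is unique, and at least $2^{10}$ elements otherwise.

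*Padding.* Take $K\ge|U_0|+|F_0|+k$ and integers $x,y\ge k$ with $x+y=K^2$. For each role $r$, add a set $U_r$ of $K$ nodes, a set $W_r$ of $Kx$ nodes, and a set $F_r$ of $K$ hyperedges. Add $K(y-k+1)$ further hyperedges. For every $r$, exactly $Ky$ hyperedges then lie outside $F_0\cup F_r$. Add the following incidences of role $r$:

- all cells of $U_r\times(F_0\cup F_r)$ and of $U_0\times F_r$;
- one for each node of $W_r$, with $x$ of them in each hyperedge of $F_r$;
- one for each hyperedge outside $F_0\cup F_r$, with $y$ of them at each node of $U_r$.

No cell receives two roles, and every hyperedge contains every role. Call the result $\mathring X$.

*The distribution of the core.* Fix $r$. Let $\ell$ equal 2 on $U_r\cup F_r$, 1 on $U_0\cup F_0$, and 0 elsewhere. Give symbol $r$ the score $\ell(v)+\ell(e)-2$, and all other symbols the score 0. In $\mathring X$, role $r$ fills every cell where its score is positive and no cell where it is negative. By Fact 2, the same holds throughout $\mathcal D$.

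So, outside the core, a node of $U_0$ has role $r$ exactly in the hyperedges of $F_r$. Likewise, a hyperedge of $F_0$ has role $r$ exactly at the nodes of $U_r$. Since this holds for all $r$, the restriction of any $X\in\mathcal D$ to $U_0\times F_0$ lies in the null model of the core. Replacing this restriction by any other element of that model gives another element of $\mathcal D$. Hence a uniform element of $\mathcal D$ has a uniform core.

*The load.* We have $M_r\ge K^3$ and $\Delta,D\le K^2+(k+1)K\le2K^2$, so $\mu\le2/K$. The hyperedges in $F_0\cup F_r$ have at most $Kx+4K^2$ incidences of role $r$ in total, and every other hyperedge has one. The nodes in $U_0\cup U_r$ have at most $Ky+4K^2$, and every other node has at most one. Thus
$$\frac{A_r(\Delta)}{M_r}\le\frac x{K^2}+\frac6K,\qquad\frac{B_r(D)}{M_r}\le\frac y{K^2}+\frac6K,\qquad\rho\le1+\frac{13}K.$$
Take $x=\lfloor K^2\alpha/(\alpha+\beta)\rfloor$, with $\alpha=\beta=1$ if they are not prescribed. All the required bounds hold once $K$ also exceeds a suitable constant, and the construction has polynomial size.

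*The reduction.* Run the sampler on $\mathring X$. Accept if its output lies in $\mathcal D$ and has a core different from that of $\mathring X$. If the completion is unique, we never accept. Otherwise we accept with probability at least $1-2^{-10}-0.99>0.009$. Repeating a constant number of times places an NP-complete problem in RP. □

The same instances show that $p$-values are hard to approximate. Take as test statistic the number of core cells that agree with $\mathring X$. The probability of a value at least as large as the observed one is either 1 or at most $2^{-10}$, and it is NP-hard to tell which.

They also show, with no complexity assumption, that Thm. 1 fails at load $1+\delta$. Distinct cores differ in at least six cells, while a swap changes four. So the swap chain is reducible whenever there are two completions.

## 6 Conclusion

When no node or hyperedge dominates a role, load 1 separates the classes of sequences on which the swap chain relaxes in linear time from those on which sampling is NP-hard. The number of roles affects neither the threshold nor the constants in the upper bounds.

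Several questions remain. We do not know whether the assumption on $\mu$ can be removed for $1/2\le\rho<1$, or what happens when $\rho\to1$ from below. Our mixing time bound is $O(M^2\log M)$, and we expect the truth to be $O(M\log M)$. Edge-unordered hypergraphs require non-uniform weights and are not covered. Finally, Thm. 3 is a worst-case statement, so other structural assumptions may allow efficient sampling at higher load.

## A Proof of irreducibility for any number of roles

*Proof (of Lemma 1).* A *transposition* $(a\,b)$ exchanges the nodes of two slots of the same role. We write $\sigma t$ for the result of applying a transposition $t$ to $\sigma$. Transpositions connect the set of all assignments, valid or not. A transposition between valid assignments either is a swap or leaves the hypergraph unchanged.

The *height* $h(\sigma)$ is $M$ minus the number of occupied cells, so the valid assignments are those of height 0. We show that a path between valid assignments with maximum height $h>0$ can be replaced by one with smaller maximum height. The lemma then follows by induction.

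A slot is *crowded* if another slot occupies the same cell. A transposition $(a\,b)$ is *clean* at $\sigma$ if the cells $(\sigma(a),e(b))$ and $(\sigma(b),e(a))$ are empty. A clean transposition never increases the height. If $a$ is crowded, it decreases the height, and we call $\sigma(a\,b)$ a *repair of $\sigma$ at $a$*.

*Choice of repairs.* Let $a$ be crowded in $\sigma$, and let $t_1,t_2$ be transpositions, possibly equal or omitted, that avoid $a$. We claim that there is a slot $b$ outside $t_1,t_2$ such that $(a\,b)$ is clean at $\sigma$, $\sigma t_1$, and $\sigma t_2$, and also at $\sigma t_1t_2$ if $t_1,t_2$ are disjoint.

As $a$ is crowded, $\sigma(a)$ lies in at most $\Delta-1$ hyperedges, and $e(a)$ contains at most $D-1$ nodes. Each $t_i$ adds at most one hyperedge and one node to these lists. So $b$ needs to avoid at most $\Delta+1$ hyperedges, $D+1$ nodes, and four slots. The hypothesis of the lemma provides such a slot.

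Say that two assignments are *linked* if they are joined by a path on which all heights are less than $h$.

*(i) If $h(\sigma)=h$, then all repairs of $\sigma$ are linked.* Let $\sigma t_1$ and $\sigma t_2$ be repairs at the same slot $a$. Let $c\neq a$ occupy the same cell as $a$. Neither $t_1$ nor $t_2$ involves $c$. Choose $t=(c\,d)$, disjoint from both, that is clean at $\sigma$, $\sigma t_1$, and $\sigma t_2$. The path
$$\sigma t_1,\quad\sigma t_1t,\quad\sigma t,\quad\sigma t_2t,\quad\sigma t_2$$
links the two repairs.

Now let $a'$ be any other crowded slot. If $t_1$ involves $a'$, then $\sigma t_1$ is also a repair at $a'$. Otherwise choose $t=(a'\,b')$, disjoint from $t_1$, that is clean at $\sigma$ and $\sigma t_1$. The path $\sigma t_1,\ \sigma t_1t,\ \sigma t$ links a repair at $a$ to a repair at $a'$.

*(ii) Let $\sigma'=\sigma t\ne\sigma$, with $h(\sigma')\le h(\sigma)=h$. Then some repair of $\sigma$ is linked to $\sigma'$ if $h(\sigma')<h$, and to a repair of $\sigma'$ if $h(\sigma')=h$.* The two slots of $t$ hold different nodes, so $\sigma$ has a crowded slot $a$ outside $t$. Choose $t_1=(a\,b)$, disjoint from $t$, that is clean at $\sigma$ and $\sigma'$. If $h(\sigma')<h$, use the path $\sigma t_1,\ \sigma't_1,\ \sigma'$.

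Suppose that $h(\sigma')=h$. If $a$ or $b$ is crowded in $\sigma'$, then $\sigma't_1$ is a repair of $\sigma'$ adjacent to $\sigma t_1$. Otherwise $\sigma'$ has a crowded slot $a'$ outside $t$ and $t_1$, and this slot is still crowded in $\sigma't_1$. Choose $t_2=(a'\,b')$, disjoint from $t$ and $t_1$, that is clean at $\sigma'$, $\sigma$, $\sigma't_1$, and $\sigma t_1$. Then use the path
$$\sigma t_1,\quad\sigma t_1t_2,\quad\sigma't_1t_2,\quad\sigma't_2.$$

Apply (ii) to each edge of the original path that has an end of height $h$, and join the resulting repairs by (i). The new path has maximum height less than $h$. □

## B Proof of the inequality for restricted permutations

*Proof (of Lemma 2).* Throughout, $C$ denotes a constant that depends only on $\theta$ and may change from line to line. Equation (5) implies that $|S^\circ|\ge\theta n$.

Fix distinct $j_1,j_2\in S^\circ$. A *partial state* is an allowed injection $\eta:S\setminus\{j_1,j_2\}\to V$. Its two unused nodes are its *holes*.

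For $a\in S$ and $x\in V$, a *bridge* for $(a,x)$ in $\eta$ is a slot $b\in S^\circ\setminus\{j_1,j_2\}$ such that $x$ is allowed at $b$ and $\eta(b)$ is allowed at $a$. Extend $\eta$ to an arbitrary bijection and apply Eq. (5). This shows that there are at least $\theta n-2$ bridges. Since $\theta n\ge6$, at least $\theta n/2$ remain if any one slot is excluded.

A *slide* $(a,y)$ puts a hole $y$ into a slot $a\notin\{j_1,j_2\}$ where it is allowed, and makes $\eta(a)$ a hole. Give each slide weight 1, and let $L'$ and $\mathcal E'$ be the resulting generator and form on partial states.

*Step 1: slides connect the partial states.* Given $\eta\ne\eta^*$, we increase the number of slots on which they agree. If $\eta^*(a)$ is a hole of $\eta$ for some $a$, slide it into $a$.

Otherwise there is a cycle $a_1,\dots,a_t$ of disagreeing slots with $\eta^*(a_{i+1})=\eta(a_i)$. Take a hole $z$ and a bridge $b$ for $(a_1,z)$. If $b$ is on the cycle, renumber the cycle so that $b=a_1$, and slide $z$ into it. If not, slide $z$ into $b$ and then $\eta(b)$ into $a_1$.

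In both cases $\eta(a_1)$ is now a hole. Give $a_2,\dots,a_t,a_1$ their nodes under $\eta^*$, in this order. In the second case, finish by returning $\eta(b)$ to $b$.

*Step 2: slides have spectral gap at least $\theta/5$.* Let $g$ denote the increments of a function $\varphi$ on partial states. Slides with different slots and different holes span squares. As in Eq. (1), their contribution to $\|L'\varphi\|^2$ is $\mathcal K'=\frac14\sum g_{m,m'}^2$. Inclusion–exclusion on the other pairs gives
$$\|L'\varphi\|^2=\mathcal K'+\sum_{\eta,a}\Big(\sum_yg_{(a,y)}\Big)^2+\sum_{\eta,y}\Big(\sum_ag_{(a,y)}\Big)^2-\sum_{\eta,a,y}g_{(a,y)}^2.$$

The partial states that agree with $\eta$ outside $a$ form a clique of size $\nu$, where $\nu-1$ is the number of holes allowed at $a$. On such a clique,
$$\sum_\eta\Big(\sum_yg_{(a,y)}\Big)^2=\frac\nu2\sum_{\eta,y}g_{(a,y)}^2.$$
Let $W_\nu$ be the sum of $g_{(a,y)}^2$ over all states and slides with clique size $\nu$. Then
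$$2\mathcal E'(\varphi)=W_2+W_3,\qquad\|L'\varphi\|^2\ge\mathcal K'+\tfrac12W_3.$$

Consider a slide $m=(a,y)$ at $\eta$ with $\nu=2$, and let $z$ be the other hole. For each of the at least $\theta n/2$ bridges $b\ne a$ for $(a,z)$, the slide $m'=(b,z)$ leads to a state $\eta'$ in which $m$ has $\nu=3$. We have
$$g_m(\eta)^2\le2g_m(\eta')^2+2g_{m,m'}(\eta)^2,$$
and $(\eta',m,b)$ determines $\eta$. Summing gives $(\theta n/2)W_2\le2nW_3+8\mathcal K'$. Hence $W_2\le(8/\theta)\|L'\varphi\|^2$, and so $\mathcal E'(\varphi)\le(5/\theta)\|L'\varphi\|^2$. By Fact 1 and Step 1,
$$\sum_\eta(\varphi(\eta)-\bar\varphi)^2\le\frac5\theta\,\mathcal E'(\varphi). \tag{9}$$

*Step 3: completing partial states.* For each $\eta$, fix an order $z_1,z_2$ of its holes. Let $\mathbf b=(b_1,b_2)$ be distinct slots, with $b_i$ a bridge for $(j_i,z_i)$. Putting $z_i$ in $b_i$ and $\eta(b_i)$ in $j_i$ gives a bijection $\eta[\mathbf b]\in\Pi$. There are at least $\theta^2n^2/4$ choices of $\mathbf b$, and $\mathbf b$ and $\eta[\mathbf b]$ together determine $\eta$. Given $f:\Pi\to\mathbb R$, let $\varphi(\eta)$ be the average of $f(\eta[\mathbf b])$ over these choices.

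For $Z\subseteq S$, let $\mathcal V(Z)$ be the sum of $(f(\sigma)-f(\sigma'))^2$ over the pairs $\sigma,\sigma'\in\Pi$ that agree outside $Z$. Let $\hat\sigma$ be the restriction of $\sigma$ to $S\setminus\{j_1,j_2\}$. Each partial state is the restriction of at most two elements of $\Pi$, so
$$\sum_\sigma(f(\sigma)-\bar f)^2\le2\sum_\sigma(f(\sigma)-\varphi(\hat\sigma))^2+4\sum_\eta(\varphi(\eta)-\bar\varphi)^2.$$

By Jensen's inequality, the first sum on the right is at most
$$Cn^{-2}\sum_{b_1,b_2\in S^\circ}\mathcal V(\{j_1,j_2,b_1,b_2\}).$$
For the second sum, use Eq. (9), and then apply Jensen's inequality to independent completions of the two ends of each slide. This bounds it by
$$Cn^{-4}\sum_{a\in S}\ \sum_{b_1,\dots,b_4\in S^\circ}\mathcal V(\{a,j_1,j_2,b_1,\dots,b_4\}).$$
Averaging over the at least $\theta^2n^2/2$ choices of $(j_1,j_2)$, and identifying a tuple with its set of entries, we get
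$$\sum_\sigma(f(\sigma)-\bar f)^2\le Cn^{-4}\sum_{Z\in(S^\circ)^4}\mathcal V(Z)+Cn^{-6}\sum_{Z\in S\times(S^\circ)^6}\mathcal V(Z).$$

Two elements of $\Pi$ that agree outside $Z$ differ by disjoint cycles inside $Z$. These cycles can be applied one at a time without leaving $\Pi$. Since $|Z|\le7$, it follows that
$$\mathcal V(Z)\le O(1)\sum_\sigma\sum_{m\subseteq Z}\big(f(\sigma^m)-f(\sigma)\big)^2.$$
Each cycle here has at most seven slots, at most one of them outside $S^\circ$. A given cycle of $t$ slots is contained in $O(n^{4-t})$ of the 4-tuples and in $O(n^{7-t})$ of the 7-tuples. Its total coefficient is therefore at most $Cn^{1-t}$, which proves the lemma. □
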